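\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{A}
\newcommand{\X}{\mathsf{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\osc}{\operatorname{osc}}

\title{On the forgetting rate of the particle backward kernels in\\ Forward Filtering Backward Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward Filtering Backward Smoothing replaces the backward kernels of a state space model by random $N\times N$ stochastic matrices. We ask whether long products of these matrices forget at the same exponential rate as the exact kernels. For real analytic transition densities of rank at least three and any stationary ergodic data, we prove that the particle rate converges to the exact rate as $N\to\infty$. No spectral gap or irreducibility condition is needed, and the statement is false for $C^\infty$ densities. The proof rests on a variational formula: the particle product behaves like the exact product which may be cut at any time, each cut costing a factor $N^{-1/2}$. The formula shows that the convergence can be very slow. For a random walk on the circle with binary observations, the error is equivalent to an explicit constant divided by $\log N$.
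\end{abstract}

\section{Introduction}

Let $\{X_t\}_{t\ge0}$ be a Markov chain with initial law $\chi$ and transition density $q$, observed through conditionally independent variables $Y_t$ with likelihoods $g_t(x)=g(x,Y_t)$. Given the observations, the chain is Markov in reversed time, and its transitions are called the \emph{backward kernels}. Forward Filtering Backward Smoothing (FFBS) runs a filter with $N$ particles and replaces these kernels by stochastic matrices $W_1,W_2,\dots$ which link successive generations of particles \citep{HK98,DGA00,GDW04}.

The time-uniform theory of \citet{DGMO09,DGMO11} rests on two parallel facts. If $\sigma_-\le q\le\sigma_+$, a product of $T$ exact backward kernels has Dobrushin coefficient at most $(1-\sigma_-/\sigma_+)^T$, and so does $W_T\cdots W_1$ \citep[Proposition~5 and Lemma~7]{DGMO09}. This common bound ignores the data and is usually far from the truth. For stationary ergodic data the two coefficients decay as $e^{\lambda T+o(T)}$ and $e^{\lambda_NT+o(T)}$. The number $\lambda$ is the stability exponent of the filter, a gap between two Lyapunov exponents \citep{AZ97}. The number $\lambda_N$ measures how long the smoothing weights that the algorithm computes remain sensitive to later events. Is $\lambda_N$ close to $\lambda$?

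Consistency of FFBS does not answer this question, because an error of order $N^{-1/2}$ exceeds $e^{\lambda T}$ after $O(\log N)$ steps. Moreover, Lyapunov exponents can be discontinuous under small random or deterministic perturbations \citep{K82,B02,GTQ21}.

Our answer is a variational formula. Cut the time axis into intervals, multiply the contraction coefficients of the \emph{exact} model over these intervals, pay a factor $e^{-\kappa}$ for each cut, and maximize. Let $\Lambda(\kappa)$ be the exponential rate of this maximum. It decreases to $\lambda$ as $\kappa\to\infty$. For the bootstrap filter on a cube, with a positive real analytic $q$ of rank at least three, we prove the following.
\begin{enumerate}[(1)]
\item $\lambda_N\to\lambda$, whatever the stationary ergodic law of the data.
\item If $q$ has finite rank, then $\lambda_N=\Lambda(\frac12\log N)$, up to an arbitrarily small multiple of $\Lambda(\frac14\log N)-\Lambda(\frac12\log N)$ and a negative power of $N$.
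\item $\lambda_N\ge-(\frac12+o(1))\log N$, even when the exact smoother forgets completely in two steps. The constant $\frac12$ is optimal.
\item In a simple well-specified model, $\lambda_N-\lambda\sim2\beta^2/\log N$ with an explicit $\beta>0$.
\end{enumerate}
On a finite state space, and for some $C^\infty$ densities, $\lambda_N=-\infty$ for every $N$ even if $\lambda$ is finite. We do not treat densities of rank two or general auxiliary particle filters. For densities of infinite rank we obtain (2) only with a larger error term.

To our knowledge, only upper bounds were known for the contraction of particle backward kernels, all obtained from mixing conditions; besides the papers above, see \citet{DDS10}, \citet{DC23} and, for conditional particle filters, \citet{C26}. \citet{KLSV23} study a different kind of forgetting, that of the law of the whole particle system. In ergodic theory, stability of Lyapunov exponents under small noise was proved by \citet{LY91} for invertible matrices, and by \citet{FGQ15,FGQ19} for non-invertible matrices and for compact operators on a Hilbert space. There the noise is independent in time and perturbs every matrix entry with a prescribed continuous law. Here it is produced by the algorithm: it is multiplicative, it has finite rank, and its law depends on the past. We borrow from these authors the scheme of long blocks joined at times where the noise realigns the product. Corrections of order $1/\log(1/\epsilon)$ are known for the $2\times2$ transfer matrices of the random field Ising chain, introduced in this form by \citet{DH83}; see \citet{GG22}. In example (4), our formula reduces to the ground state problem of that chain.

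Section~\ref{sec:algo} introduces the algorithm, the variational quantity and a linear recursion used throughout. Sections~\ref{sec:upper} and~\ref{sec:lower} prove upper and lower bounds for an arbitrary fixed sequence of observations. Section~\ref{sec:limit} treats stationary observations, and Section~\ref{sec:ex} contains the examples. Two technical lemmas are proved in the Appendix.

\paragraph{Notations and definitions.}
The state space is $\X=[0,1]^d$, with Lebesgue measure $\nu$. The norms $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_{C^m}$ are taken on the relevant real cube, and $\osc(f)=\sup f-\inf f$. The \emph{rank} of $q$ is the dimension of the span of $\{q(x,\cdot):x\in\X\}$. The Dobrushin coefficient of a Markov kernel $P$ is $\sup\{\osc(Pf):\osc(f)\le1\}$. We take $N\ge3$ and write $\ell=\log N$. Positive constants $c,C,N_0$ may change from line to line. They may depend on $q$, on $d$, on the constant $C_0$ below and on fixed small parameters, but never on $N$, on time indices or on the observations.

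\section{Algorithms and forgetting coefficients}\label{sec:algo}

Until Section~\ref{sec:limit} the observations are fixed.

\begin{assum}\label{A1}
The density $q$ is continuous. The functions $q$, $\rd\chi/\rd\nu$ and $g_t$, $t\ge0$, take their values in $[1/C_0,C_0]$.
\end{assum}

Let $p_t$ be the predictive density of $X_t$ given $Y_{0:t-1}$, and let $\phi_t\propto p_tg_t\nu$ be the filter. Multiplying $g_t$ by a constant changes neither the smoother nor the algorithm. After enlarging $C_0$, we may therefore assume that $\nu(p_tg_t)=1$. For $s<t$, put
\[
K_{s,t}(x_s,x_t)=\int q(x_s,x_{s+1})\prod_{s<k<t}g_k(x_k)\,q(x_k,x_{k+1})\,\rd x_{s+1:t-1}.
\]
Then $\int\phi_s(\rd x)K_{s,t}(x,y)=p_t(y)$, and A\ref{A1} gives $c\le K_{s,t}\le C$. The product of the exact backward kernels from time $t$ to time $s$ is
\begin{equation}\label{eq:exact}
B_{s,t}(y,\rd x)=\phi_s(\rd x)K_{s,t}(x,y)/p_t(y).
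\end{equation}

\subsection{The particle backward kernel}

For a positive density $p$, let $\Psi_p:\X\to\X$ be the Knothe--Rosenblatt map, which sends $\nu$ to $p\nu$ by inverting successive conditional distribution functions. Let $U_t^i$ be independent with law $\nu$, and let $\F_t=\sigma(U^i_k:k\le t,\ i\le N)$, with $\F_{-1}$ trivial. The bootstrap filter can be realized as follows: $\hat p_0=p_0$ and
\[
\xi_t^i=\Psi_{\hat p_t}(U_t^i),\qquad \omega_t^i=g_t(\xi_t^i),\qquad
\hat p_{t+1}=\frac{\sum_i\omega_t^i\,q(\xi_t^i,\cdot)}{\sum_i\omega_t^i}.
\]
The particle backward kernels are the matrices
\[
W_{t+1}(j,i)=\frac{\omega_t^i\,q(\xi_t^i,\xi_{t+1}^j)}{\sum_l\omega_t^l\,q(\xi_t^l,\xi_{t+1}^j)}.
\]
Our object is the Dobrushin coefficient $\hat\delta_T$ of $W_T\cdots W_1$.

It suffices to follow one column. Let $f_0^i=\mathbf 1\{i=1\}$ and $f_t=W_t\cdots W_1f_0$. Then $f_{t+1}^j=r_{t+1}(\xi_{t+1}^j)$, where
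\begin{equation}\label{eq:r}
r_{t+1}(y)=\frac{\sum_i\omega_t^i\,q(\xi_t^i,y)f_t^i}{\sum_i\omega_t^i\,q(\xi_t^i,y)}
\end{equation}
is an $\F_t$-measurable function. Put $o_t=\osc(f_t)$ and $O_t=\osc(r_t)$, so that
\begin{equation}\label{eq:interlace}
1=o_0\ge O_1\ge o_1\ge O_2\ge\cdots.
\end{equation}
We have $\hat\delta_T\ge o_T$. Conversely, $\hat\delta_T$ is at most the sum of the oscillations of the $N$ columns, and by exchangeability each of them has the law of $o_T$.

\subsection{Forgetting with cuts}

Let $\tau_{s,t}$ be the Birkhoff coefficient of $K_{s,t}$:
\[
\tau_{s,t}=\tanh\Big(\frac14\log\sup_{x,x',y,y'}\frac{K_{s,t}(x,y)K_{s,t}(x',y')}{K_{s,t}(x,y')K_{s,t}(x',y)}\Big),\qquad\tau_{t,t}=1.
\]
It is the contraction ratio of $K_{s,t}$ in Hilbert's projective metric \citep{B57}, so $\tau_{s,u}\le\tau_{s,t}\tau_{t,u}$. The one-step coefficient $\tau_*=\tau_{t,t+1}$ depends only on $q$. It is positive unless the states are independent, a case which we exclude. Define the kernel of $2\times2$ minors
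\[
K^\wedge_{s,t}(x,x';y,y')=K_{s,t}(x,y)K_{s,t}(x',y')-K_{s,t}(x,y')K_{s,t}(x',y).
\]
Since $c\le K_{s,t}\le C$,
\begin{equation}\label{eq:tau}
c\,\tau_{s,t}\le\|K^\wedge_{s,t}\|_\infty\le C\tau_{s,t}.
\end{equation}

For a price $\kappa\ge0$, put $\tau^\kappa_{s,s}=1$ and
\begin{equation}\label{eq:cut}
\tau^\kappa_{s,u}=\max_{J\ge1}\ \max_{s=t_0<\dots<t_J=u}\ e^{-(J-1)\kappa}\prod_{j=1}^J\tau_{t_{j-1},t_j},\qquad S_T(\kappa)=\log\tau^\kappa_{0,T}.
\end{equation}
The function $S_T$ is finite, convex and nonincreasing. Inserting a cut at $t$, or concatenating two partitions, gives
\begin{equation}\label{eq:quasi}
\tau^\kappa_{s,u}\le\tau^\kappa_{s,t}\,\tau^\kappa_{t,u}\le e^\kappa\tau^\kappa_{s,u},\qquad s\le t\le u.
\end{equation}
In particular, moving an endpoint by one changes $\log\tau^\kappa_{s,u}$ by at most $\kappa+C$.

\subsection{A linear recursion}

For $t<u$, a function $v$ on $\X^2$ and $\mathbf z\in\X^2$, define
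\begin{align*}
A_{t,u}v(\mathbf z)&=\frac12\iint v(x,x')K^\wedge_{t,u}(x,x';\mathbf z)\,g_t(x)g_t(x')\,\rd x\,\rd x',\\
A_{t,u}[p]v(\mathbf z)&=\frac1{2N(N-1)}\sum_{i\ne j}v(x_i,x_j)K^\wedge_{t,u}(x_i,x_j;\mathbf z)\,\frac{g_t(x_i)g_t(x_j)}{p(x_i)p(x_j)},
\end{align*}
where $x_i=\Psi_p(U_t^i)$. Put $E_{t,u}[p]=A_{t,u}[p]-A_{t,u}$. If $p$ and $v$ are $\F_{t-1}$-measurable, then $E_{t,u}[p]v$ is, given $\F_{t-1}$, a centered $U$-statistic of order two. Recall that the variance of such a statistic, with values in a Hilbert space, is at most $2/N$ times the second moment of its kernel.

The Cauchy--Binet formula gives $A_{t,u}A_{s,t}=A_{s,u}$ and $A_{t,u}A_{s,t}[p]=A_{s,u}[p]$. Hence any sequence satisfying $v_{t+1}=A_{t,t+1}[p'_t]v_t$ for $t\ge s$ also satisfies
\begin{equation}\label{eq:duhamel}
v_u=A_{s,u}v_s+\sum_{t=s}^{u-1}E_{t,u}[p'_t]v_t.
\end{equation}
If $v_s$ is $\F_{s-1}$-measurable and the densities $p'_t$ are predictable, the terms of the sum are martingale increments.

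\begin{lem}\label{lem:rec}
Assume A\ref{A1} and fix $s\ge1$. For $t\ge s$, let $Z_t=\prod_{k=s}^{t-1}N^{-1}\sum_i\omega_k^i$ and
\begin{equation}\label{eq:v}
v_t(y,y')=\Big(\frac N{N-1}\Big)^{t-s}Z_t^2\,\hat p_t(y)\hat p_t(y')\{r_t(y')-r_t(y)\}.
\end{equation}
Then $v_{t+1}=A_{t,t+1}[\hat p_t]v_t$. Moreover, for $u\ge s$,
\[
\PE[Z_u\mid\F_{s-1}]\le C,\qquad\PE[Z_u^{-1}\mid\F_{s-1}]\le C(1+C/N)^{u-s}.
\]
\end{lem}

\begin{proof}
Both $Z_t\hat p_t$ and $Z_t\hat p_tr_t$ evolve by the linear map
\[
f\mapsto N^{-1}\sum_i(fg_t/\hat p_t)(\xi_t^i)\,q(\xi_t^i,\cdot).
\]
Expand their $2\times2$ determinant at $(y,y')$. The terms $i=j$ cancel, and the others give the recursion.

Let $h_u=1$ and $h_t(x)=g_t(x)\int K_{t,u}(x,y)\,\rd y\in[c,C]$. Put $M_t=Z_t\,\nu(\hat p_th_t)$. Then $M_s\in[c,C]$, $M_u=Z_u$, and
\[
M_{t+1}/M_t=N^{-1}\sum_ih_t(\xi_t^i)\big/\nu(\hat p_th_t).
\]
Given $\F_{t-1}$, this ratio has mean one and variance at most $C/N$, and it is at least $c$. The identity $1/x=2-x+(x-1)^2/x$ bounds the conditional mean of its inverse by $1+C/N$. Both estimates follow.
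\end{proof}

\section{Upper bound}\label{sec:upper}

Each Monte Carlo error in \eqref{eq:duhamel} acts as a cut and brings a factor $N^{-1/2}$. This gives one half of the formula, with no regularity assumption.

\begin{thm}\label{thm:upper}
Assume A\ref{A1}. For all $\eta\in(0,1/2)$ and all $N$, almost surely,
\[
\limsup_{T\to\infty}\frac1T\Big\{\log\hat\delta_T-S_T\big((\tfrac12-\eta)\ell\big)\Big\}\le CN^{-2\eta}.
\]
\end{thm}

\begin{proof}
Let $\kappa=(\frac12-\eta)\ell$. Use Lemma~\ref{lem:rec} with $s=1$, and put $e_t=\sup_{\mathbf z}\PE[v_t(\mathbf z)^2]$. Then $e_1\le C$, and \eqref{eq:tau} and \eqref{eq:duhamel} give
\[
e_u\le C\tau_{1,u}^2+\frac CN\sum_{t=1}^{u-1}\tau_{t,u}^2\,e_t.
\]
By \eqref{eq:quasi}, the ratios $\bar e_u=e_u/(\tau^\kappa_{1,u})^2$ satisfy $\bar e_u\le C+CN^{-2\eta}\sum_{t<u}\bar e_t$. Hence $\bar e_T\le C(1+CN^{-2\eta})^T$. Given $\F_{T-1}$, the particles at time $T$ are independent with a bounded density, so
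\[
\PE[Z_T^4o_T^2]\le C\sum_{i\ne j}\PE[v_T(\xi_T^i,\xi_T^j)^2]\le CN^2(1+CN^{-2\eta})^T(\tau^\kappa_{1,T})^2.
\]
The same bound holds for each column of $W_T\cdots W_1$. It therefore holds for $\hat\delta_T$, with $N^4$ in place of $N^2$. By the Markov inequality and the Borel--Cantelli lemma, $Z_T^4\hat\delta_T^2$ and $Z_T^{-1}$ are eventually at most $T^2$ times their expectations. Take logarithms and use Lemma~\ref{lem:rec}.
\end{proof}

\section{Lower bound and variational formula}\label{sec:lower}

We now show that the Monte Carlo errors do realize the cuts, and that they do not cancel what the exact model remembers.

\begin{assum}\label{A2}
The density $q$ is real analytic on $\X\times\X$ and has rank at least three. The functions $g_t$ are $C_0$-Lipschitz.
\end{assum}

The condition on $q$ holds, for instance, for the truncated autoregression $q(x,y)\propto\exp\{-|y-F(x)|^2/2\sigma^2\}$ with $F$ analytic and not constant. Under A\ref{A2} there is an open elliptic domain $\U\subset\mathbb C$, with foci $0$ and $1$, such that $q$ extends to a bounded holomorphic function on $\U^{2d}$. We write $\|f\|_\U$ for the supremum of $|f|$ over the relevant power of $\U$.

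The first step is a crude bound: a single step can only destroy a power of $N$.

\begin{lem}\label{lem:crude}
Assume A\ref{A1}--\ref{A2}. Almost surely $o_t>0$ for all $t$. There is a constant $b$ such that $\zeta_t=\log(o_t/o_{t+1})\ge0$ satisfies
\[
\PP(\zeta_t>b\ell\mid\F_{t-1})\le1/N,\qquad\PE[\zeta_t^4\mid\F_{t-1}]\le C\ell^4.
\]
\end{lem}

\begin{proof}
The determinant $D=\det[q(x_i,y_j)]_{i,j\le3}$ is analytic on $\X^6$ and is not identically zero. By the classical sublevel set estimate for analytic functions, there is $\alpha>0$ with $\nu^{\otimes6}(|D|\le\epsilon)\le C\epsilon^{3\alpha}$ for all $\epsilon>0$.

For $y=(y_1,y_2,y_3)$, let $\mathbf q_y(x)=(q(x,y_j))_{j\le3}$. Let $V_y\subset\mathbb R^3$ be any subspace of dimension at most two depending measurably on $y$. Three bounded vectors within $\epsilon$ of $V_y$ have determinant at most $C\epsilon$ in absolute value. By Jensen's inequality,
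\begin{equation}\label{eq:plane}
\int\nu\{x:\operatorname{dist}(\mathbf q_y(x),V_y)\le\epsilon\}\,\rd y\le\nu^{\otimes6}(|D|\le C\epsilon)^{1/3}\le C\epsilon^\alpha.
\end{equation}

Assume by induction that $o_t>0$, and take $y=(\xi^1_{t+1},\xi^2_{t+1},\xi^3_{t+1})$. By \eqref{eq:r},
\[
\Big|\sum_l\omega_t^l\,(f_t^l-f^1_{t+1})\,\mathbf q_y(\xi_t^l)\Big|\le CN\,o_{t+1}.
\]
Some index $i$ satisfies $|f_t^i-f^1_{t+1}|\ge o_t/2$. For this index, $\mathbf q_y(\xi_t^i)$ is within $CNe^{-\zeta_t}$ of
\[
V^i_y=\operatorname{span}\Big\{\sum_{l\ne i}\omega_t^l\,\mathbf q_y(\xi_t^l),\ \sum_{l\ne i}\omega_t^lf_t^l\,\mathbf q_y(\xi_t^l)\Big\}.
\]
Now fix $i$ and condition on $\F_{t-1}$ and $(\xi_t^l)_{l\ne i}$. The space $V_y^i$ is then a function of $y$ alone, and $(\xi_t^i,y)$ has a density bounded by $C$. A union bound over $i$ and \eqref{eq:plane} give
\[
\PP(\zeta_t\ge\ell+x\mid\F_{t-1})\le CNe^{-\alpha x},\qquad x\ge0.
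\]
All the claims follow.
\end{proof}

The next proposition is the main step. On a block where no further cut pays, the particle product matches the exact product up to the price of one cut, whatever happened before.

\begin{prop}\label{prop:block}
Assume A\ref{A1}--\ref{A2}. Let $\eta\in(0,1/8]$, $\gamma=\eta/20$ and $\kappa=(\frac12-\eta)\ell$. There exist $\theta\in(0,1/4]$ and $N_0$ with the following property. Let $N\ge N_0$ and $1\le s<u\le s+N^\gamma$, and suppose that
\begin{enumerate}[(a)]
\item $\tau^\kappa_{s,u}=\tau_{s,u}$;
\item $q$ has finite rank, or $\tau_{s,u}\ge N^{-\theta}\tau_{s+1,u}$.
\end{enumerate}
Then
\[
\PP\big(O_u\ge N^{-1/2-\eta}\,\tau_{s,u}\,O_s\bigm|\F_{s-2}\big)\ge1-N^{-\gamma}.
\]
\end{prop}

\begin{proof}
The event $\{O_s\ge N^{-b}o_{s-1}\}$ belongs to $\F_{s-1}$. By Lemma~\ref{lem:crude} and \eqref{eq:interlace}, its probability given $\F_{s-2}$ is at least $1-1/N$. We work on this event and conditionally on $\F_{s-1}$. By linearity we rescale so that $O_s=1$; then $o_{s-1}\le N^b$. Let $v_t$ be given by \eqref{eq:v}, so that $\|v_s\|_\infty\le C$. Write $\tau=\tau_{s,u}$ and $a_{t,t'}=\tau^\kappa_{t,t'}$.

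\medskip\noindent\emph{Step 1: size of the local errors.}
Let $\|\cdot\|$ be the norm of the Sobolev space $H^{d+2}(\X^2)$, which embeds in $C^1(\X^2)$. By Cauchy--Binet, $\|K^\wedge_{t,t'}\|_\U\le C\tau_{t+1,t'-1}$ if $t'-t\ge3$, and $\|K^\wedge_{t,t'}\|_\U\le C$ otherwise. At most two cuts in \eqref{eq:cut} therefore show that $\|K^\wedge_{t,t'}\|_\U\le CNa_{t,t'}$. Lemma~\ref{lem:analytic}(i) and \eqref{eq:tau} give
\[
\|K^\wedge_{t,t'}\|_{C^{d+3}}\le CN^{\gamma/2}a_{t,t'}.
\]
Let $p,p'$ be mixtures of the densities $q(x,\cdot)$, and let $v$ be deterministic. For large $N$, we obtain
\begin{align}
\|A_{s,t'}v_s\|^2&\le N^{2\gamma}a_{s,t'}^2,\qquad\PE\|E_{s,t'}[p]v_s\|^2\le N^{2\gamma-1}a_{s,t'}^2,\label{eq:loc1}\\
\PE\|E_{t,t'}[p]v\|^2&\le N^{2\gamma-1}a_{t,t'}^2\|v\|^2,\label{eq:loc2}\\
\PE\|(E_{t,t'}[p]-E_{t,t'}[p'])v\|^2&\le N^{2\gamma-1}a_{t,t'}^2\|v\|^2\,\|p-p'\|_\infty^2.\label{eq:loc3}
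\end{align}
The bounds on expectations come from the variance bound for $U$-statistics. For \eqref{eq:loc3}, the difference is a single centered $U$-statistic in $(U^i_t)_i$. By Lemma~\ref{lem:KR} and the Lipschitz bounds on $g_t,p,p'$, its kernel has norm at most $C\|p-p'\|_\infty\|v\|_{C^1}\|K^\wedge_{t,t'}\|_{C^{d+3}}$.

Put $\mu=N^{3\gamma-2\eta}$, which is at most $1/8$ for large $N$. By \eqref{eq:quasi},
\begin{equation}\label{eq:sum}
N^{2\gamma-1}\sum_{s<t<t'}a_{s,t}^2\,a_{t,t'}^2\le\mu\,a_{s,t'}^2,\qquad t'\le u.
\end{equation}

\medskip\noindent\emph{Step 2: separating generation $s$ from its descendants.}
Let $\bar p_t$, $t\ge s$, be the exact predictive densities started from $\bar p_s=\hat p_s$. They are $\F_{s-1}$-measurable. From time $s$ on, the particles form a bootstrap filter with initial density $\hat p_s$. Under A\ref{A1}, the error of such a filter on a test function $f$ exceeds $\epsilon\osc(f)$ with probability at most $Ce^{-cN\epsilon^2}$, uniformly in time and in the initial law (\citealp[Section~7.4.3]{DM04}; \citealp[Proposition~6]{DGMO09}). Apply this to $f=q(\cdot,y)$, with $y$ in a grid of mesh $1/N$. With probability at least $1-1/N$,
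\begin{equation}\label{eq:good}
\|\hat p_t-\bar p_t\|_\infty\le N^{\gamma-1/2}
\end{equation}
for all $s\le t\le u$. Put $\tilde p_t=\hat p_t$ if \eqref{eq:good} holds at time $t$, and $\tilde p_t=\bar p_t$ otherwise. Define two sequences by
\begin{align*}
\tilde v_s&=v_s,&\tilde v_{t+1}&=A_{t,t+1}[\tilde p_t]\tilde v_t\quad(t\ge s),\\
\bar v_{s+1}&=A_{s,s+1}v_s,&\bar v_{t+1}&=A_{t,t+1}[\bar p_t]\bar v_t\quad(t>s).
\end{align*}
Then $\tilde v_u=v_u$ with probability at least $1-1/N$, and $\bar v_u$ is \emph{independent of generation $s$}.

Let $\bar m=\max_{s<t\le u}\PE\|\bar v_t\|^2/a_{s,t}^2$, which is finite. By \eqref{eq:duhamel}, \eqref{eq:loc2} and \eqref{eq:sum},
\[
\PE\|\bar v_t-A_{s,t}v_s\|^2\le\mu\,\bar m\,a_{s,t}^2.
\]
By orthogonality and \eqref{eq:loc1}, $\bar m\le N^{2\gamma}+\mu\bar m$, so $\bar m\le2N^{2\gamma}$. Since $a_{s,u}=\tau$ by (a),
\begin{equation}\label{eq:barv}
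\PE\|\bar v_u-A_{s,u}v_s\|^2\le2N^{5\gamma-2\eta}\tau^2.
\end{equation}

Next let $D_t=\tilde v_t-\bar v_t$ and $\Xi_t=E_{s,t}[\hat p_s]v_s$. By \eqref{eq:duhamel},
\[
D_{t'}-\Xi_{t'}=\sum_{s<t<t'}\Big\{E_{t,t'}[\tilde p_t]D_t+\big(E_{t,t'}[\tilde p_t]-E_{t,t'}[\bar p_t]\big)\bar v_t\Big\}.
\]
The summands are martingale increments orthogonal to $\Xi_{t'}$. Put $m=\max_{s<t\le u}\PE\|D_t\|^2/a_{s,t}^2$. Then \eqref{eq:loc2}--\eqref{eq:sum} give
\[
\PE\|D_{t'}-\Xi_{t'}\|^2\le2\mu\,(m+2N^{4\gamma-1})\,a_{s,t'}^2.
\]
Hence $m\le N^{2\gamma-1}+2\mu(m+2N^{4\gamma-1})$, so $m\le2N^{4\gamma-1}$. We conclude that
\begin{equation}\label{eq:decouple}
\PE\|\tilde v_u-\bar v_u-\Xi_u\|^2\le8N^{7\gamma-1-2\eta}\tau^2.
\end{equation}

\medskip\noindent\emph{Step 3: the contribution of generation $s$ is not degenerate.}
Choose $\mathbf z=(z,z')$ such that $\|K^\wedge_{s,u}(\cdot\,;\mathbf z)\|_\infty\ge c\tau$. Put $k=K_{s,u}(\cdot,z)$ and $\psi=K_{s,u}(\cdot,z')/k$. Then
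\[
K^\wedge_{s,u}(x,x';\mathbf z)=k(x)k(x')\{\psi(x')-\psi(x)\},\qquad\osc(\psi)\ge c\tau.
\]
The Hoeffding decomposition of the $U$-statistic $\Xi_u(\mathbf z)$ reads
\begin{equation}\label{eq:hajek}
\Xi_u(\mathbf z)=L+R,\qquad L=\frac1N\sum_i\{h(\xi_s^i)-\PE h(\xi^1_s)\},\qquad\PE R^2\le C\tau^2/N^2,
\end{equation}
where
\[
h(x)=\frac{g_s(x)}{\hat p_s(x)}\int v_s(x,x')K^\wedge_{s,u}(x,x';\mathbf z)g_s(x')\,\rd x'.
\]
Note that $\|h\|_\infty\le C\tau$ and $\PE h(\xi_s^1)=2A_{s,u}v_s(\mathbf z)$.

Let $\pi$ be the probability measure proportional to $\hat p_skg_s\nu$. Put $\bar r=r_s-\pi(r_s)$ and $\bar\psi=\psi-\pi(\psi)$. Expanding the integral gives
\[
h=\nu(\hat p_skg_s)\,g_s\,k\,\{\bar r\bar\psi+\pi(\bar r\bar\psi)\}.
\]
The square of the term in braces has $\pi$-mean $\pi(\bar r^2\bar\psi^2)+3\pi(\bar r\bar\psi)^2$. Therefore
\[
\PE h(\xi_s^1)^2\ge c\,\|F_1F_2\|_2^2,\qquad F_1=\hat p_s\bar r,\quad F_2=k\bar\psi,
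\]
where $\|F_1\|_\infty\ge c$ and $\|F_2\|_\infty\ge c\tau$. We claim that
\begin{equation}\label{eq:overlap}
\PE h(\xi_s^1)^2\ge cN^{-2\gamma}\tau^2.
\end{equation}

If $q$ has finite rank, then $F_1$ lies in the span of the $q(x,\cdot)$ and $F_2$ in the span of the $q(\cdot,y)$. Both spaces are finite dimensional, and a product of two nonzero analytic functions is nonzero. By compactness, $\|F_1F_2\|_2\ge c\|F_1\|_\infty\|F_2\|_\infty$, which gives \eqref{eq:overlap}.

Otherwise, \eqref{eq:r} shows that $F_1$ is a convex combination of the functions $\{f^i_{s-1}-\pi(r_s)\}q(\xi^i_{s-1},\cdot)$. Since $\pi(r_s)$ lies between the extreme values of $f_{s-1}$, we get $\|F_1\|_\U\le Co_{s-1}\le CN^b$. Similarly, if $u>s+1$,
\[
F_2(x)=\int q(x,y)g_{s+1}(y)K_{s+1,u}(y,z)\{\psi'(y)-\pi(\psi)\}\,\rd y,\qquad
\psi'=\frac{K_{s+1,u}(\cdot,z')}{K_{s+1,u}(\cdot,z)}.
\]
The number $\pi(\psi)$ is an average of values of $\psi'$, and $\osc(\psi')\le C\tau_{s+1,u}$. Thus $\|F_2\|_\U\le C\tau_{s+1,u}$, a bound which is trivial if $u=s+1$. By (b), for large $N$,
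\[
\|F_1\|_\infty\ge N^{-b-1}\|F_1\|_\U,\qquad\|F_2\|_\infty\ge N^{-2\theta}\|F_2\|_\U.
\]
We take for $\theta$ the constant given by Lemma~\ref{lem:analytic}(ii), and \eqref{eq:overlap} follows.

\medskip\noindent\emph{Step 4: no cancellation.}
Put $\epsilon_N=N^{-1/2-\eta/2}\tau$. We show that
\begin{equation}\label{eq:anti}
\PP(|\bar v_u(\mathbf z)+L|\le3\epsilon_N)\le CN^{-9\gamma}.
\end{equation}
By \eqref{eq:overlap}, either the variance or the squared mean of $h(\xi_s^1)$ is at least $cN^{-2\gamma}\tau^2$.

In the first case, condition on $\bar v_u$, which is independent of $L$. The Berry--Esseen theorem bounds the probability in \eqref{eq:anti} by $C(N^{\gamma-\eta/2}+N^{\gamma-1/2})\le CN^{-9\gamma}$.

In the second case, $|A_{s,u}v_s(\mathbf z)|\ge cN^{-\gamma}\tau$, which is much larger than $\epsilon_N$. By \eqref{eq:barv}, the bound $\PE L^2\le C\tau^2/N$ and the Chebyshev inequality, the probability is at most $C(N^{7\gamma-2\eta}+N^{2\gamma-1})$. This proves \eqref{eq:anti}.

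By \eqref{eq:decouple} and \eqref{eq:hajek}, each of $|(\tilde v_u-\bar v_u-\Xi_u)(\mathbf z)|$ and $|R|$ exceeds $\epsilon_N$ with probability at most $CN^{7\gamma-\eta}$. By Lemma~\ref{lem:rec}, $\PP(Z_u>N^{2\gamma})\le CN^{-2\gamma}$. Outside an event of probability $CN^{-2\gamma}$, we thus have, by \eqref{eq:v},
\[
\epsilon_N\le|v_u(\mathbf z)|\le CZ_u^2\,O_u\le CN^{4\gamma}O_u.
\]
Since $4\gamma<\eta/2$, the proposition follows.
\end{proof}

We can now state the variational formula for an arbitrary sequence of observations.

\begin{thm}\label{thm:formula}
Assume A\ref{A1}--\ref{A2}, and let $\epsilon>0$. There exist $c\in(0,1/4]$, $C$ and $N_0$ such that, for each $N\ge N_0$, almost surely, the following hold for all large $T$.
\begin{enumerate}[(i)]
\item $\big|\log\hat\delta_T-S_T(\ell/2)\big|\le C\{S_T(c\ell)-S_T(\ell/2)\}+N^{-c}T$.
\item If $q$ has finite rank, $\big|\log\hat\delta_T-S_T(\ell/2)\big|\le\epsilon\{S_T(\ell/4)-S_T(\ell/2)\}+N^{-c}T$.
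\item $\log\hat\delta_T\ge-(\frac12+\epsilon)\,T\log N$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\eta=\min(\epsilon/16,1/8)$, and let $\gamma,\kappa,\theta$ be as in Proposition~\ref{prop:block}. By convexity,
\[
S_T(\kappa)-S_T(\ell/2)\le4\eta\{S_T(\ell/4)-S_T(\ell/2)\}.
\]
The upper bounds on $\log\hat\delta_T$ in (i) and (ii) therefore follow from Theorem~\ref{thm:upper}.

A \emph{decomposition} is a subdivision $1=t_0<\dots<t_n=T+1$ in which each interval is labelled either as a \emph{block}, of length at most $N^\gamma$, or as a \emph{skip}, of length one. With $n_1$ blocks and $n_2$ skips, its value is
\[
V=\sum_{\text{blocks }[s,u]}\log\tau_{s,u}-\kappa\,n_1-\theta\ell\,n_2.
\]
It is \emph{admissible} if all its blocks satisfy (a) and (b). We first show that, for any deterministic choice of an admissible decomposition for each $T$, almost surely for large $T$,
\begin{equation}\label{eq:main}
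\log\hat\delta_T\ge V-2\eta\ell\,n_1-C\ell\,n_2-N^{-\gamma/3}T.
\end{equation}

Let $\Delta_j=\log(O_{t_j}/O_{t_{j-1}})$ and $\bar\Delta_j=\PE[\Delta_j\mid\F_{t_{j-1}-2}]$. By \eqref{eq:interlace},
\[
\log\hat\delta_T\ge\log O_1+\sum_{j=1}^n\Delta_j,\qquad0\le-\Delta_j\le\sum_{t=t_{j-1}-1}^{t_j-1}\zeta_t.
\]
By Lemma~\ref{lem:crude}, the $L^4$ norm of $\Delta_j$ given $\F_{t_{j-1}-2}$ is at most $C\ell(t_j-t_{j-1})$. Thus $\bar\Delta_j\ge-C\ell$ for a skip. For a block $[s,u]$, Proposition~\ref{prop:block} and the Cauchy--Schwarz inequality on the exceptional event give
\[
\bar\Delta_j\ge\log\tau_{s,u}-\kappa-2\eta\ell-C\ell(u-s)N^{-\gamma/2}.
\]
The variable $\Delta_j$ is $\F_{t_j-1}$-measurable, and $t_j-1\le t_{j+1}-2$. Hence the $\Delta_j-\bar\Delta_j$ with $j$ even are martingale increments, and so are those with $j$ odd. By the Burkholder inequality, the fourth moment of $\sum_j(\Delta_j-\bar\Delta_j)$ is $O(T^2)$ for fixed $N$. By the Borel--Cantelli lemma this sum is almost surely $o(T)$, which proves \eqref{eq:main}.

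Blocks of length one satisfy (a), and they satisfy (b) for large $N$ because $\tau_*>0$. Using only such blocks in \eqref{eq:main} gives (iii).

To prove (i), choose a decomposition of maximal value. It is admissible. Indeed, a block violating (a) could be subdivided, and a block violating (b) could be replaced by a skip followed by a shorter block, in both cases with a strict gain. Now take an optimal partition for $\tau^\kappa_{1,T+1}$ and insert cuts at the multiples of $\lfloor N^\gamma\rfloor$. By submultiplicativity, each new cut costs at most $\kappa$. So, for large $N$ and $T$,
\begin{equation}\label{eq:V}
V\ge S_T(\kappa)-N^{-\gamma/2}T\ge S_T(\ell/2)-N^{-\gamma/2}T.
\end{equation}
To bound $n=n_1+n_2$, use the points $t_j$ as a partition in \eqref{eq:cut}, with the lower price $\theta\ell/2$. Since $\kappa\ge\theta\ell$,
\[
S_T(\theta\ell/2)+C\ell\ge V+n(\theta\ell/2+\log\tau_*)\ge V+n\theta\ell/4.
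\]
Inserting this bound and then \eqref{eq:V} in \eqref{eq:main} proves (i).

To prove (ii), maximize the value among decompositions without skips. The maximizer is admissible, since (b) is now automatic, and it satisfies \eqref{eq:V}. Using its points with the price $\ell/4$ gives
\[
S_T(\ell/4)+C\ell\ge V+n_1(\kappa-\ell/4)\ge V+n_1\ell/8.
\]
Hence $2\eta\ell n_1\le\epsilon\{S_T(\ell/4)-V+C\ell\}$, and (ii) follows from \eqref{eq:main} and \eqref{eq:V}.
\end{proof}

\section{Convergence of the forgetting rate}\label{sec:limit}

In this section $\{Y_t\}$ is stationary and ergodic, and is extended to $t\in\mathbb Z$. It need not be generated by the model. We assume that $g_t=g(\cdot,Y_t)$ satisfies our assumptions with a deterministic constant $C_0$.

\begin{prop}\label{prop:rates}
Assume A\ref{A1}. The following limits exist almost surely and are deterministic:
\[
\lambda=\lim_T\frac{\log\tau_{0,T}}T,\qquad\Lambda(\kappa)=\lim_T\frac{S_T(\kappa)}T,\qquad\lambda_N=\lim_T\frac{\log\hat\delta_T}T,
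\]
where $\lambda$ and $\lambda_N$ may equal $-\infty$. The Dobrushin coefficient $\delta_T$ of the exact kernel $B_{0,T}$ satisfies $T^{-1}\log\delta_T\to\lambda$. Finally, $\Lambda(\kappa)\downarrow\lambda$ as $\kappa\to\infty$.
\end{prop}

\begin{proof}
The coefficient $\tau_{s,t}$ is a function of $Y_{s+1:t-1}$, so the first two limits are given by Kingman's subadditive theorem.

The transition kernel of the particle system dominates $C_0^{-N}\nu^{\otimes N}$. Coupling from the past yields a stationary version of the system which is a factor of $\{Y_t\}$ and of an independent i.i.d.\ sequence, and is therefore ergodic. Kingman's theorem applies to this version. Given the observations, its generation $0$ has a density bounded below, so the law of the actual system is absolutely continuous with respect to it. This gives the third limit.

By \eqref{eq:exact} and \eqref{eq:tau}, $\delta_T\le C\tau_{0,T}$. Conversely,
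\[
K_{-1,T}(w,y)/p_T(y)=\int B_{0,T}(y,\rd x)\,q(w,x)/p_0(x)
\]
is bounded below and oscillates in $y$ by at most $C\delta_T$. Hence $\tau_{-1,T}\le C\delta_T$, and $\delta_T$ has rate $\lambda$.

Clearly $\Lambda(\kappa)\ge\lambda$. Fix $L\ge1$ and a partition of $[0,nL]$. Each cell $[iL,(i+1)L]$ either lies in one interval of the partition or has a cut in its interior. Since $\tau_{s,t}\le1$ is submultiplicative,
\[
S_{nL}(\kappa)\le\sum_{i<n}\max\{\log\tau_{iL,(i+1)L},-\kappa\}.
\]
Thus $\Lambda(\kappa)\le L^{-1}\PE\max\{\log\tau_{0,L},-\kappa\}$. Let $\kappa\to\infty$ and then $L\to\infty$.
\end{proof}

\begin{thm}\label{thm:limit}
Assume A\ref{A1}--\ref{A2}. Then
\[
\lim_{N\to\infty}\lambda_N=\lambda\qquad\text{and}\qquad\liminf_{N\to\infty}\frac{\lambda_N}{\log N}\ge-\frac12.
\]
If $\lambda>-\infty$, then $|\lambda_N-\lambda|\le C\{\Lambda(c\log N)-\lambda\}+N^{-c}$ for large $N$. If $q$ has finite rank, then for each $\epsilon>0$ there is $c>0$ such that, for large $N$,
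\begin{equation}\label{eq:formula}
\big|\lambda_N-\Lambda(\tfrac12\log N)\big|\le\epsilon\big\{\Lambda(\tfrac14\log N)-\Lambda(\tfrac12\log N)\big\}+N^{-c}.
\end{equation}
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:formula} conditionally on the observations, divide by $T$, and use $\lambda\le\Lambda(\ell/2)\le\Lambda(c\ell)$. This gives all the inequalities. If $\lambda$ is finite, the convergence follows from Proposition~\ref{prop:rates}. If $\lambda=-\infty$, Theorem~\ref{thm:upper} gives $\lambda_N\le\Lambda(\ell/4)+CN^{-1/2}\to-\infty$.
\end{proof}

If the exact model satisfies $\tau_{s,u}\ge c\,\tau_{s,t}\tau_{t,u}$, then $\Lambda(\kappa)=\lambda$ for large $\kappa$, and the error is polynomially small in $N$. The next section shows that this is not the general situation.

\section{Three examples}\label{sec:ex}

In all the examples $\X=[0,1]$ and $\chi=\nu$.

\subsection{A logarithmic rate in a well-specified model}

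Fix $0<\rho<1/2$ and $0<a<1$. Consider the random walk on the circle with binary observations defined by
\begin{equation}\label{eq:circle}
q(x,x')=1+2\rho\cos2\pi(x'-x),\qquad\PP(Y_t=\pm1\mid X_t=x)=\tfrac12(1\pm a\cos4\pi x).
\end{equation}

\begin{thm}\label{thm:circle}
Let the observations be generated by \eqref{eq:circle}, and put $\beta=\operatorname{artanh}(a/2)$. Then $\lambda=\log\rho+\frac12\log(1-a^2/4)$ and
\[
\lambda_N=\lambda+\frac{2\beta^2+o(1)}{\log N},\qquad N\to\infty.
\]
\end{thm}

\begin{proof}
Let $e_1(x)=\sqrt2\cos2\pi x$ and $e_2(x)=\sqrt2\sin2\pi x$. Then $q=1+\rho(e_1\otimes e_1+e_2\otimes e_2)$ has rank three. With $g_t(x)=1+aY_t\cos4\pi x$, the Gram matrix of $(1,e_1,e_2)$ in $L^2(g_t\nu)$ is $\operatorname{diag}(1,1+aY_t/2,1-aY_t/2)$. Hence $p_t\equiv1$, the $Y_t$ are independent fair signs, and
\[
K_{s,t}=1+\rho^{t-s}\prod_{s<k<t}(1+aY_k/2)\;e_1\otimes e_1+\rho^{t-s}\prod_{s<k<t}(1-aY_k/2)\;e_2\otimes e_2.
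\]
Integrating $K^\wedge_{s,t}$ over $(x',y')$ gives $K_{s,t}-1$. By \eqref{eq:tau}, $\tau_{s,t}$ is therefore comparable to the larger of the two coefficients above. That is,
\[
\log\tau_{s,t}=\lambda(t-s)+\beta\,\Big|\sum_{s<k\le t}Y_k\Big|+O(1),
\]
uniformly, with $\lambda$ as stated. The $O(1)$ terms only shift the price of a cut by a bounded amount. So $\Lambda(\kappa)-\lambda$ lies between the two values $\beta G((\kappa\pm C)/\beta)$, where
\[
G(x)=\lim_T\frac1T\max_{\sigma\in\{\pm1\}^T}\Big\{\sum_{k=1}^T\sigma_kY_k-x\,\#\{k:\sigma_k\ne\sigma_{k+1}\}\Big\}.
\]

Let $x$ be an even positive integer. By dynamic programming the maximum equals $\max(H_T^+,H_T^-)$, where $H_0^\pm=0$ and
\[
H_t^\pm=\max\{H_{t-1}^\pm\pm Y_t,\ H_{t-1}^\mp\mp Y_t-x\}.
\]
The difference $H_t^+-H_t^-$ is a walk with steps $2Y_t$ on $\{-x,-x+2,\dots,x\}$, which stays in place when it attempts to leave this set. Its invariant law is uniform on these $x+1$ points, so such attempts have frequency $1/(x+1)$. The sum $H_t^++H_t^-$ increases by $2$ at each attempt and is otherwise constant. Hence $G(x)=1/(x+1)$.

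Since $G$ is monotone, $\Lambda(\kappa)-\lambda\sim\beta^2/\kappa$. The result follows from \eqref{eq:formula}.
\end{proof}

In this model every smoothed expectation of a bounded function of one state is estimated at the rate $N^{-1/2}$, uniformly in time. Yet reproducing the forgetting rate within $\epsilon$ takes $\exp\{(2\beta^2+o(1))/\epsilon\}$ particles.

\subsection{Memory created by the algorithm}

Let $m\ge1$, $e_j(x)=\sqrt2\cos\pi jx$ and $0<\rho<1/(4m)$. Take
\[
q=1+\rho\sum_{j=1}^{2m}e_j\otimes e_{j+2},\qquad g_t\equiv1.
\]
Then $\tau_{s,t}>0$ if $t-s\le m$, and $\tau_{s,t}=0$ otherwise. The exact smoother forgets completely in $m+1$ steps. A partition in \eqref{eq:cut} must have a cut at least every $m$ steps, so $\Lambda(\kappa)=-\kappa/m+O(1)$. By \eqref{eq:formula},
\[
\lambda_N\sim-\frac{\log N}{2m}.
\]
The case $m=1$ shows that the constant $\frac12$ in the lower bound of Theorem~\ref{thm:limit} is optimal.

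\subsection{Smoothness is not enough}

Let $e_1,e_2$ be orthonormal $C^\infty$ functions with mean zero which vanish on $[0,1/2]$. Take $q=1+\rho(e_1\otimes e_1+e_2\otimes e_2)$ with $\rho>0$ small, and $g_t\equiv1$. All our assumptions hold except analyticity, and $\lambda=\log\rho$.

At each step, with conditional probability at least $c^N$, all the particles fall in $[0,1/2]$. The next backward matrix then has identical rows. Almost surely $\hat\delta_T=0$ for large $T$, so $\lambda_N=-\infty$ for every $N$. The same collapse occurs for a positive transition matrix on a finite state space, as soon as all the particles occupy the same state.

\appendix
\section{Technical results}

\begin{lem}\label{lem:KR}
Let $p,p'$ be $C_1$-Lipschitz densities on $\X$ with values in $[1/C_1,C_1]$. Then $\|\Psi_p-\Psi_{p'}\|_\infty\le C\|p-p'\|_\infty$, where $C$ depends only on $C_1$ and $d$.
\end{lem}

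\begin{proof}
The $k$th coordinate of $x=\Psi_p(w)$ solves $P_k(x_k\mid x_{1:k-1})=w_k$, where $P_k$ is the conditional distribution function under $p$. The derivative of $P_k$ in $x_k$ is at least $C_1^{-2}$. Moreover $P_k$ is Lipschitz in $x_{1:k-1}$, and it is Lipschitz in $p$ for the supremum norm. With $x'=\Psi_{p'}(w)$, it follows that
\[
|x_k-x_k'|\le C\big(\|p-p'\|_\infty+|x_{1:k-1}-x'_{1:k-1}|\big).
\]
Conclude by induction on $k$.
\end{proof}

The last lemma uses four classical facts. For the polynomial inequalities see \citet{BE95}, and for the two-constants theorem see \citet{R95}.
\begin{enumerate}[(F1)]
\item If $f$ is bounded and holomorphic on $\U^n$, truncating its Chebyshev series gives polynomials $P_D$ of degree at most $D$ with $\|f-P_D\|_{C^m}\le Ce^{-cD}\|f\|_\U$.
\item (Markov, Nikolskii.) A polynomial of degree at most $D\ge1$ satisfies $\|P\|_{C^m}\le CD^C\|P\|_2$ on $[0,1]^n$.
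\item (Remez.) If $E\subset[0,1]$ has measure at least $1-\epsilon\ge1/2$, a univariate polynomial of degree at most $D$ satisfies $\sup_{[0,1]}|P|\le e^{CD\sqrt\epsilon}\sup_E|P|$.
\item Fix a bounded convex complex neighborhood of $[0,1]$ and $\epsilon>0$. There is $\alpha>0$ such that $\sup_{[0,1]}|f|\le(\sup_E|f|)^\alpha$ for every $f$ holomorphic and bounded by one on this neighborhood, and every closed $E\subset[0,1]$ of measure at least $\epsilon$.
\end{enumerate}
Fact (F4) is the two-constants theorem. The harmonic measure of $E$ is bounded below on $[0,1]$, uniformly in $E$, because the Green potential of the uniform law on $E$ is at most $C/\epsilon$ everywhere and at least $c$ on $[0,1]$.

\begin{lem}\label{lem:analytic}
Fix integers $n\ge1$ and $m\ge0$, and numbers $b>0$ and $\gamma\in(0,1)$. There exist $\theta\in(0,1/4]$ and $N_0$ such that the following hold for $N\ge N_0$ and all bounded holomorphic functions $f,F_1,F_2$ on $\U^n$ that are real on $[0,1]^n$.
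\begin{enumerate}[(i)]
\item $\|f\|_{C^m}\le N^\gamma\|f\|_2+N^{-b}\|f\|_\U$.
\item If $\|F_1\|_\infty\ge N^{-b}\|F_1\|_\U$ and $\|F_2\|_\infty\ge N^{-2\theta}\|F_2\|_\U$, then
\[
\|F_1F_2\|_2\ge N^{-\gamma}\|F_1\|_\infty\|F_2\|_\infty.
\]
\end{enumerate}
\end{lem}

\begin{proof}
By (F1) and (F2), $\|f\|_{C^m}\le CD^C(\|f\|_2+e^{-cD}\|f\|_\U)$. Taking for $D$ a large multiple of $\ell$ gives (i).

For (ii), normalize so that $\|F_1\|_\U=\|F_2\|_\U=1$. By (F1), there is a polynomial $P$ of degree at most $C\ell$ with $\|F_1-P\|_\infty\le N^{-b-1}$. Restrict all functions to a segment, parametrized by $[0,1]$, which joins a maximum point of $|F_1|$ to a maximum point of $|F_2|$. The restrictions of $F_1$ and $F_2$ are holomorphic and bounded by one on a fixed neighborhood of $[0,1]$.

Choose $\epsilon$, independent of $N$, so small that the factor in (F3) is at most $N^{\gamma/4}$ for $P$. Let $\alpha$ be given by (F4), and take $\theta<\alpha\gamma/8$. Let $E\subset[0,1]$ be the set where $|F_2|>N^{-\gamma/4}$. Its measure is at least $1-\epsilon$, since otherwise (F4), applied to its complement, would give $\|F_2\|_\infty\le N^{-\alpha\gamma/4}<N^{-2\theta}$. By (F3),
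\[
\|F_1\|_\infty-N^{-b-1}\le N^{\gamma/4}\big(\sup\nolimits_E|F_1|+N^{-b-1}\big).
\]
Since $\|F_1\|_\infty\ge N^{-b}$, we obtain $\|F_1F_2\|_\infty\ge\frac12N^{-\gamma/2}\|F_1\|_\infty$ for large $N$. Apply (i) to $F_1F_2$, with $(0,b+1,\gamma/4)$ in place of $(m,b,\gamma)$. This gives $\|F_1F_2\|_2\ge N^{-\gamma}\|F_1\|_\infty$ for large $N$, and (ii) follows because $\|F_2\|_\infty\le1$.
\end{proof}

\end{document}
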